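\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Well-posed tame inclusions can be solved exactly in a fixed number of forward-backward evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a discrete counterpart of fixed-time convergence for inclusions $0\in A(x)+B(x)$ in $\R^n$. Here $A$ is maximal generalized monotone, $B$ is Lipschitz continuous, and $(A+B)^{-1}$ is Lipschitz continuous. The sum need not be monotone. Suppose that the graphs of $A$ and $B$ are semialgebraic, with descriptions of size $\ell$ and arbitrary real coefficients. We construct a deterministic scheme that finds the exact solution after $\ell^{O(1)}\log\kappa$ evaluations of $B$ and of the resolvent of $A$, where $\kappa$ is a given condition number. The scheme knows neither the descriptions nor $\ell$. The bound does not involve the initial point, an accuracy, a bit length or a Hoffman constant. A finite bound also holds for every known family of such problems that has bounded $\kappa$ and is definable in an o-minimal structure. These results assume exact real evaluations and do not count the computation between them. For contractive piecewise affine problems with $m$ breakpoint hyperplanes, we give a scheme whose arithmetic cost is also polynomial in $n$, $m$ and $\kappa$. Finally, every deterministic scheme needs $\Omega(\ell\log\kappa)$ evaluations in the worst case, already on the real line.
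\end{abstract}

\section{Introduction}

Throughout, $H=\R^n$ carries its usual inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We study the problem of finding $x^*\in H$ with
\begin{equation}\label{inc}
0\in A(x^*)+B(x^*),
\end{equation}
where $A:H\to 2^H$ is available through its resolvent and $B:H\to H$ through its values. The choice $A=\partial g$, $B=\nabla f$ gives a composite or constrained optimization problem (COP). The choices $A=\partial g$ and $A=N_C$, with a general $B$, give mixed variational inequality problems (MVIPs) and variational inequality problems (VIPs).

A dynamical system is fixed-time stable, in the sense of Polyakov \cite{Pol}, if its equilibrium is stable and all trajectories reach it before a common deadline. Garg et al.\ \cite{Garg} built such a system for strongly monotone MVIPs. Tran, Hai, An and Vuong \cite{THAV} treated \eqref{inc} and allowed one of the operators to have a negative modulus of monotonicity. Later work covers predefined settling times \cite{Tran}, time-varying coefficients \cite{Khan} and some nonmonotone VIPs \cite{AGN}.

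These systems suggest that there should be an algorithm whose number of steps does not depend on the initial point. The available discretization theorems do not provide one. In \cite{Garg,THAV}, the Euler scheme enters an $\eps$-neighborhood of $x^*$ after $O(1/\gamma)$ steps, but the admissible time-step $\gamma$ depends on the initial point and on $\eps$. This article asks whether a fixed number of forward-backward evaluations can reach the solution itself, as the flow does.

Results of this kind are known for polyhedral problems whose data can be read. Examples are the algorithms of Tardos \cite{Tardos}, Granot and Skorin-Kapov \cite{GS}, and Vavasis and Ye \cite{VY}, whose bounds depend on the matrices of the problem, and Ye's bound for discounted Markov decision problems \cite{Ye}. Exact oracle algorithms for linear programming depend on a bit length \cite{GLS} or on a condition measure of the constraints \cite{DVZ}. For curved problems the usual guarantees are rates of convergence. Newton's method is locally superlinear on regular tame equations \cite{BDL}, and Su, Zhang and Zhao \cite{SZZ} obtain global linear convergence without monotonicity for uniformly nondegenerate gradient maps. We know of no earlier bound for exact termination that covers semialgebraic inclusions given only by forward-backward evaluations.

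Our contributions are the following. In the first three we assume that $(A+B)^{-1}$ is Lipschitz continuous, and $\kappa$ is a known bi-Lipschitz constant of the forward-backward residual. This covers the setting of \cite{THAV} and also nonmonotone sums.
\begin{enumerate}
\item One deterministic scheme solves every such inclusion with semialgebraic graphs of size $\ell$ exactly, within $O(\ell^{18}\log\kappa)$ evaluations (Theorem~\ref{main}). The size counts variables and equations and ignores the coefficients. The operators may have exponentially many pieces, and the pieces may be curved.
\item Every family of such inclusions with a common $\kappa$ that is definable in an o-minimal structure has a scheme, depending on the family, with a uniformly bounded number of evaluations (Theorem~\ref{tame}).
\item If the forward-backward map is a contraction and is affine off $m$ unknown hyperplanes, the arithmetic cost can also be made polynomial in $n,m,\kappa$ (Theorem~\ref{pwa}).
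\item Deterministic schemes need $\Omega(\ell\log\kappa)$ evaluations. So neither the bound on the description nor the bound on $\kappa$ can be dropped, and the factor $\log\kappa$ is optimal. With only an error bound at the solution, exponentially many evaluations are needed (Section~\ref{limits}).
\end{enumerate}
Evaluations are exact real vectors. In the first two results only evaluations are counted, and we do not claim that the computation between them is efficient. The exponent $18$ is not optimized.

Finitely many evaluations cannot identify a semialgebraic operator, because a small piece can be hidden between them. Our scheme instead forces an alternative: either it lands on the solution, or it observes a value that lowers the dimension of the set of possible coefficients. Several ingredients have precedents. Dimension counting is used for parameter identification in \cite{Sontag}, the majority vote is the halving algorithm of learning theory \cite{Lit}, and pruning at medians is in the spirit of \cite{Meg}. The measure estimates are close to the quantitative Sard theory in \cite{YC}. The proof of Theorem~\ref{pwa} uses separation of scales as in \cite{Tardos,VY,Ye}.

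Section~\ref{prelim} fixes the assumptions and lists the tools. Section~\ref{schemes} constructs and analyzes the schemes. Section~\ref{limits} contains the lower bounds, Section~\ref{apps} the applications, and Section~\ref{concl} some closing remarks.

\section{Preliminaries}\label{prelim}

We write $\Ball(z,r)$ for a closed ball. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\subsection{Generalized monotone operators}

For $\mu_A\in\R$, the operator $A$ is \emph{$\mu_A$-monotone} if $\langle u-v,x-y\rangle\ge\mu_A\|x-y\|^2$ whenever $u\in A(x)$ and $v\in A(y)$. It is \emph{maximal} if it has no proper $\mu_A$-monotone extension. In that case, if $\lambda>0$ and $1+\lambda\mu_A>0$, the resolvent $J_{\lambda A}=(Id+\lambda A)^{-1}$ is defined on $H$, single-valued and $(1+\lambda\mu_A)^{-1}$-Lipschitz \cite{DP}. We use the following well-posedness assumption.
\begin{itemize}
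\item[{\bf(W)}] $A$ is maximal $\mu_A$-monotone, $B$ is $L$-Lipschitz, $\lambda>0$ and $1+\lambda\mu_A>0$. There is $\nu>0$ such that $\|u-v\|\ge\nu\|x-y\|$ whenever $u\in(A+B)(x)$ and $v\in(A+B)(y)$.
\end{itemize}
One backward step and one forward step give the \emph{residual}
\[
R(z)=z-(Id-\lambda B)(J_{\lambda A}(z)),
\]
which is Robinson's normal map \cite{Rob} when $A$ is a normal cone. For $\kappa\ge2$, let $\mathcal R(n,\kappa)$ be the set of maps $R:H\to H$ with
\[
\kappa^{-1}\|z-z'\|\le\|R(z)-R(z')\|\le\kappa\|z-z'\|\qquad\forall z,z'\in H.
\]
The range of such a map is closed, and it is open by invariance of domain. So $R$ is a bijection. We denote its zero by $z^*$.

\begin{lemma}\label{residual}
Under {\bf(W)}, we have $R\in\mathcal R(n,\kappa)$ for every $\kappa\ge2$ such that
\[
\kappa\ge1+(1+\lambda L)\max\Big\{\frac1{\lambda\nu},\frac1{1+\lambda\mu_A}\Big\},
\]
and $x^*=J_{\lambda A}(z^*)$ is the unique solution of \eqref{inc}.
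\end{lemma}

\begin{proof}
The upper Lipschitz bound is immediate. Let $x=J_{\lambda A}(z)$ and $x'=J_{\lambda A}(z')$. Then $R(z)/\lambda\in(A+B)(x)$, and likewise for $z'$. Hence $\|x-x'\|\le\|R(z)-R(z')\|/(\lambda\nu)$. The lower bound follows from $z=R(z)+x-\lambda B(x)$. Taking $z=z^*$ gives a solution, and {\bf(W)} gives uniqueness.
\end{proof}

\begin{remark}\label{contr}
In \cite{THAV}, the inequality in {\bf(W)} is replaced by the requirement that $B$ be $\mu_B$-monotone with $2(\mu_A+\mu_B)+\lambda\mu_A^2-\lambda L^2>0$. Then $Id-R$ is a contraction with constant
$\delta=(1-2\lambda\mu_B+\lambda^2L^2)^{1/2}/(1+\lambda\mu_A)$, so $R\in\mathcal R(n,2/(1-\delta))$. This implies {\bf(W)}. Indeed, if $u\in(A+B)(x)$, then $z=x+\lambda(u-B(x))$ satisfies $J_{\lambda A}(z)=x$ and $R(z)=\lambda u$. Thus $x=J_{\lambda A}(R^{-1}(\lambda u))$ is a Lipschitz function of $u$.
\end{remark}

\subsection{Schemes and settling numbers}

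\begin{definition}
A \emph{scheme} is a deterministic rule that chooses the next point at which $R$ is evaluated from the earlier points and values. It \emph{settles within $N$ evaluations} on a class of maps if, for each $R$ in the class, one of the first $N$ points is a zero of $R$.
\end{definition}

Evaluating $R$ at $z^*$ also computes $x^*$. Every procedure below stops as soon as it sees the value $0$.

\subsection{Some notions of tame geometry}

\begin{definition}
A subset of $\R^k$ has \emph{size at most $\ell$} if it is the projection onto the first $k$ coordinates of the real solution set of at most $\ell$ polynomial equations of degree at most two in at most $\ell$ variables. The coefficients are arbitrary real numbers.
\end{definition}

Every semialgebraic set has finite size. Auxiliary variables turn inequalities into equations and lower the degrees, and products express unions. The size of a graph is unchanged by translations and dilations. A bound that depends only on the size and on $\kappa$ is therefore independent of the distance from the starting point to $z^*$.

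We use four classical facts.
\begin{itemize}
\item[(G1)] Consider a formula with one block of $k\ge1$ existential variables, $l\ge1$ free variables and $s$ polynomials of degree at most $d$, where $d\ge2$. It is equivalent to a Boolean combination of sign conditions on $(sd)^{O(kl)}$ polynomials of degree $(sd)^{O(k)}$ \cite[Chapter~14]{BPR}.
\item[(G2)] A list of $s$ polynomials of degree at most $D$ on $\R^p$ takes at most $(O(sD))^p$ sign vectors \cite{PR}.
\item[(G3)] Let $Z\subset\mathbb C^p$ be an irreducible variety and $P$ a polynomial that does not vanish identically on $Z$. The irreducible components of $Z\cap\{P=0\}$ have dimension $\dim Z-1$, and their degrees sum to at most $\deg Z\cdot\deg P$ \cite{Heintz}. The intersection is empty if $\dim Z=0$.
\item[(G4)] A polynomial $f$ of degree at most $\Delta$ satisfies $\|\nabla f\|\le\Delta^2r^{-1}\max_{\Ball(0,r)}|f|$ on $\Ball(0,r)$ \cite{Kellogg}.
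\end{itemize}

For a family $(R_\theta)_{\theta\in\Theta}$ in $\mathcal R(n,\kappa)$, let $\psi_{\theta,i}$ denote the $i$th coordinate of $R_\theta^{-1}$.

\begin{definition}
Let $p\ge1$ and $D\ge2$ be integers. The family has \emph{type $(p,D)$} if $\Theta\subset\R^p$ and there is a set $\mathcal P$ of nonconstant real polynomials in $(\theta,t,u)\in\R^p\times\R\times H$, with degrees summing to at most $D$, that has the following property. For each $i$, the signs of the numbers $P(\theta,t,u)$, $P\in\mathcal P$, determine whether $\psi_{\theta,i}(u)\le t$, for all $\theta\in\Theta$ and all $t,u$.
\end{definition}

\begin{lemma}\label{type}
\begin{enumerate}
\item The maps in $\mathcal R(n,\kappa)$ whose graphs have size at most $\ell$ form a family of type $(p,D)$ with $p=O(\ell^3)$ and $\log D=O(\ell^4)$.
\item In a family of type $(p,D)$, for all $\theta\in\Theta$, $z\in H$ and $i$, some $P\in\mathcal P$ satisfies $P(\theta,\cdot,\cdot)\not\equiv0$ and $P(\theta,z_i,R_\theta(z))=0$.
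\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\theta$ list the coefficients of $\ell$ quadratic polynomials $q_j$ in $\ell$ variables $(z,u,w)$. Let $\Theta$ consist of those $\theta$ for which the common zero set projects onto the graph of a map in $\mathcal R(n,\kappa)$. Then $\psi_{\theta,i}(u)\le t$ is equivalent to
\[
\exists(z,w):\quad\textstyle\sum_jq_j(\theta;z,u,w)^2=0\quad\text{and}\quad z_i\le t.
\]
Apply (G1) for each $i$, and note that $n\le\ell$.

(2) Put $u=R_\theta(z)$. If there were no such $P$, all signs at $(\theta,t,u)$ would be constant for $t$ near $z_i$. But the truth of $\psi_{\theta,i}(u)\le t$ changes at $t=z_i$.
\end{proof}

In Section~\ref{sectame}, \emph{definable} refers to a fixed o-minimal expansion of the real field. We use the following results from \cite{vdD}: definable choice, $C^1$ cell decomposition, piecewise monotonicity of definable functions of one variable, definability of fiber dimension, the fiber dimension formula, and the inequality $\dim(\overline E\setminus E)<\dim E$ for nonempty definable $E$. In a definable family, the numbers of cells and of monotone pieces are uniformly bounded.

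\section{Forward-backward schemes and fixed-time termination}\label{schemes}

We first reduce the residual by a given factor. We then use this to find either $z^*$ or a point of the graph of $R$ outside a prescribed set. Finally, we choose these sets so that the second outcome can occur only a bounded number of times.

\subsection{A nominal scheme for inclusion problems}

Let $z$ be a point that has been evaluated, $v\in H$ and $0<\eta\le1/2$. To \emph{refine $z$ toward $v$ by the factor $\eta$} means to produce an evaluated point $y$ with
\[
\|R(y)-v\|\le\eta\|R(z)-v\|.
\]
We write $\mathcal M(\eta)$ for a bound on the number of evaluations that this takes.

\begin{proposition}\label{refine}
Let $R\in\mathcal R(n,\kappa)$. Refinement is possible with
\begin{enumerate}
\item $\mathcal M(\eta)=\lceil(1-\delta)^{-1}\log(1/\eta)\rceil$, if $Id-R$ is a $\delta$-contraction;
\item $\mathcal M(\eta)=(1+2\kappa^2/\eta)^n$, in all cases;
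\item $\mathcal M(\eta)=O\big(p\log D+pn\log(n\kappa/\eta)\big)$, if $R$ belongs to a known family of type $(p,D)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that $r=\|R(z)-v\|>0$.

(1) Iterate $y\mapsto y-R(y)+v$. Each step multiplies $\|R(y)-v\|$ by at most $\delta$.

(2) The point $R^{-1}(v)$ lies in $\Ball(z,\kappa r)$. Evaluate $R$ on an $(\eta r/\kappa)$-net of this ball.

(3) Put $\eps=\eta r/10$ and $\Omega=\Ball(z,2\kappa r)$. Keep only the parameters with $R_\theta(z)=R(z)$. For these, $R_\theta(\Omega)$ lies in $U=\Ball(R(z),2\kappa^2r)$, and $R_\theta^{-1}(U)$ lies in $\Ball(z,2\kappa^3r)$.

\emph{A finite list of candidates.} Let $\xi=\eps/(\kappa(2\kappa+\sqrt n))$. Take a $\xi$-net of $U$ and a grid of mesh at most $\xi$ in each interval $[z_i-2\kappa^3r,z_i+2\kappa^3r]$. This gives $(n\kappa/\eta)^{O(n)}$ pairs $(t,u)$. Suppose that $\theta$ and $\theta'$ give the same signs to all $P\in\mathcal P$ at all these pairs. Then $|\psi_{\theta,i}-\psi_{\theta',i}|\le\xi$ on the net. Hence $\|R_\theta^{-1}-R_{\theta'}^{-1}\|\le(2\kappa+\sqrt n)\xi$ on $U$, and so $\|R_\theta-R_{\theta'}\|\le\eps$ on $\Omega$.

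Choose one map for each sign vector that occurs. We get a finite set $\mathcal H\subset\mathcal R(n,\kappa)$, one member of which is within $\eps$ of $R$ on $\Omega$. By (G2),
\[
\log|\mathcal H|=O\big(p\log D+pn\log(n\kappa/\eta)\big).
\]
After an evaluation at $y\in\Omega$, delete each $h\in\mathcal H$ with $\|h(y)-R(y)\|>\eps$. The list never becomes empty. It suffices to show that one evaluation either finishes the refinement or deletes at least half of the list.

\emph{The majority vote.} Call $y\in\Omega$ \emph{decided} if there is a vector $g(y)$ such that $\|h(y)-g(y)\|\le\eps$ for more than half of the current maps $h$. An evaluation at an undecided point deletes at least half of them. So assume that every point is decided. Any two majorities have a common member, which gives
\[
\kappa^{-1}\|y-y'\|-2\eps\le\|g(y)-g(y')\|\le\kappa\|y-y'\|+2\eps\qquad\forall y,y'\in\Omega.
\]
A partition of unity subordinate to balls of radius $\eps/\kappa$ gives a continuous map $\tilde g$ on $\Omega$ with $\|\tilde g-g\|\le3\eps$. For $s\in[0,1]$, put $G_s(w)=\tilde g(z+w)-\tilde g(z-sw)$. On the sphere $\|w\|=2\kappa r$ we have
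\[
\|G_s(w)\|\ge2r-8\eps>r+4\eps\ge\|v-\tilde g(z)\|.
\]
The map $G_1$ is odd, so its degree at $0$ is odd by Borsuk's theorem \cite{Deimling}. By homotopy invariance, $G_0$ has the same degree at $0$ and at $v-\tilde g(z)$. Hence $\tilde g(y)=v$ for some $y\in\Omega$.

Evaluate $R$ at this point. If $\|R(y)-v\|\le5\eps$, the refinement is finished. Otherwise the whole majority at $y$ is deleted, since its members satisfy $\|h(y)-v\|\le4\eps$.
\end{proof}

\subsection{A scheme for leaving a prescribed set}

Refinement crosses a bounded number of scales at bounded cost. The next procedure can cross any number of them. Put $\eta_0=1/(3\kappa^2\sqrt n)$.

\begin{lemma}\label{search}
Let $X\subset\R$ be a given set with $1\le|X|\le N$. With at most $n(1+\log_2N)(1+\mathcal M(\eta_0))$ evaluations, one finds either $z^*$, or an index $i$ and an evaluated point $\bar z$ such that
\[
\dist(z_i^*,X)\ge\|R(\bar z)\|>0.
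\]
\end{lemma}

\begin{proof}
Start with $Y_1=\dots=Y_n=X$, and repeat the following round until some $Y_i$ is empty. Let $y_i\in Y_i$ be a median of $Y_i$ for each $i$. Evaluate $R$ at $y=(y_1,\dots,y_n)$, and put $a=\|R(y)\|/(3\kappa\sqrt n)$. Refine $y$ toward $0$ by the factor $\eta_0$ to get $y'$. Then
\[
\|R(y')\|\le a/\kappa,\qquad\|y'-z^*\|\le a,\qquad\max_i|y_i-z_i^*|\ge3a.
\]
So we can choose $i$ with $|y_i-y_i'|\ge2a$. If $y_i>y_i'$, delete from $Y_i$ all $t\ge y_i$. Otherwise delete all $t\le y_i$. At least half of $Y_i$ is deleted, and each deleted $t$ satisfies $|t-z_i^*|\ge a\ge\|R(y')\|$.

There are at most $n(1+\log_2N)$ rounds. Return the index of the empty set and the evaluated point with the smallest residual.
\end{proof}

\begin{definition}
Let $N,K\ge1$. A set $S\subset\R\times H$ is \emph{$(N,K)$-avoidable} if there is $X\subset\R$, with $1\le|X|\le N$, that has the following property. Whenever $r>0$ and $\dist(t,X)\ge Kr$, there is $v\in\Ball(0,r)$ such that
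\begin{equation}\label{box}
\big([t-3\kappa r,t+3\kappa r]\times\Ball(v,r/K)\big)\cap S=\emptyset.
\end{equation}
\end{definition}

The same finite set $X$ has to serve for all scales $r$.

\begin{proposition}\label{escape}
Let $S$ be a given $(N,K)$-avoidable set and $\eta_1=1/(2K+\kappa)$. With at most
\[
n(1+\log_2N)(1+\mathcal M(\eta_0))+2\mathcal M(\eta_1)
\]
evaluations, one finds either $z^*$, or an index $i$ and an evaluated point $z$ with $(z_i,R(z))\notin S$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{search} to get $i$ and $\bar z$, and put $r=\|R(\bar z)\|/(K+\kappa)$. Refine $\bar z$ toward $0$ by the factor $\eta_1$. The resulting point $y$ has $\|R(y)\|\le r$. Thus $|y_i-z_i^*|\le\kappa r$ and $\dist(y_i,X)\ge Kr$.

Choose $v$ as in \eqref{box} for $t=y_i$, so that $\|R(y)-v\|\le2r$. Refine $y$ toward $v$ by the factor $\eta_1$. The resulting point $z$ has $\|R(z)-v\|\le r/K$. Then $\|R(z)-R(y)\|\le3r$, and so $|z_i-y_i|\le3\kappa r$. By \eqref{box}, $(z_i,R(z))\notin S$.
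\end{proof}

The sets $X$ will come from the following observation.

\begin{lemma}\label{mono}
Let $X\subset\R$ be finite and nonempty, and let $\rho:\R\to[0,\infty]$ be monotone on each component of $\R\setminus X$. Let $K_0>0$. If $\{\rho<r\}$ has measure at most $K_0r$ for every $r>0$, then $\dist(t,X)\le K_0\rho(t)$ for all $t$.
\end{lemma}

\begin{proof}
Let $t\notin X$ and $\rho(t)<r$. On one side of $t$, the inequality $\rho\le\rho(t)$ holds on an interval of length $\dist(t,X)$. So $\dist(t,X)\le K_0r$. Let $r$ decrease to $\rho(t)$.
\end{proof}

\subsection{Fixed-time analysis for semialgebraic problems}

Only $\log N$ and $\log K$ enter the cost when Proposition~\ref{refine}(3) is used. The next lemma therefore lets us handle polynomials of exponentially large degree.

\begin{lemma}\label{poly}
Let $Q(t,u)$ be a nonzero real polynomial on $\R\times H$ of degree at most $\Delta$, where $\Delta\ge2$. Then $\{Q=0\}$ is $(N,K)$-avoidable with $N=O(\Delta^2)$ and $K\le\kappa\Delta^{O(n)}$.
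\end{lemma}

\begin{proof}
For a polynomial $f$ on $H$ of degree at most $\Delta$, let $|f|_r$ be the maximum of $|f|$ on $\Ball(0,r)$, and let $\|f\|_r$ be its root mean square there. Put $\sigma=1/(4\Delta^2)$ and $\Gamma=2(2\Delta)^n$. If the maximum is attained at $u_0$, then (G4) gives
\begin{equation}\label{fat}
|f|\ge\tfrac12|f|_r\quad\text{on }\Ball((1-\sigma)u_0,\sigma r)\subset\Ball(0,r).
\end{equation}
It follows that
\begin{equation}\label{norms}
\|f\|_r\le|f|_r\le\Gamma\|f\|_r,\qquad
|f|_{r'}\ge\tfrac12|f|_r\quad\text{if }r'\ge(1-\sigma)r.
\end{equation}
Write $Q^t=Q(t,\cdot)$ and $\dot Q^t=\partial_tQ(t,\cdot)$, and set $\beta=1/(24\kappa\Gamma)$. The function
\[
\Phi(t,r)=r^2\|\dot Q^t\|_r^2-\beta^2\|Q^t\|_r^2
\]
is a polynomial in $(t,r)$ of degree at most $2\Delta$. Define $\rho(t)=\inf\{r>0:\Phi(t,r)\ge0\}$, with $\inf\emptyset=\infty$.

\emph{Step 1: the measure of $\{\rho<r\}$.} Put $r_j=(1-\sigma)^jr$ for $j\ge0$. If $\rho(t)<r$, then $\Phi(t,r')\ge0$ for some $j$ and some $r'\in(r_{j+1},r_j]$. By \eqref{norms},
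\begin{equation}\label{slow}
r_j\|\dot Q^t\|_{r_j}\ge\frac{r'}{\Gamma}\|\dot Q^t\|_{r'}\ge\frac\beta\Gamma\|Q^t\|_{r'}\ge\frac\beta{2\Gamma^2}\|Q^t\|_{r_j}.
\end{equation}
Expand $Q^t=\sum_ka_k(t)e_k$ in a basis of polynomials that is orthonormal for $\|\cdot\|_{r_j}$. There are at most $(\Delta+1)^n\le\Gamma$ coefficients, each a polynomial of degree at most $\Delta$. By \eqref{slow}, some $a_k\not\equiv0$ satisfies $|a_k'(t)|\ge\beta|a_k(t)|/(2\Gamma^2r_j)$. The formula for the logarithmic derivative shows that $t$ is within $2\Gamma^2\Delta r_j/\beta$ of a complex root of $a_k$. For each $j$, these points $t$ have measure at most $4\Gamma^3\Delta^2r_j/\beta$. Summing over $j$, the set $\{\rho<r\}$ has measure at most $K_0r$, where
\[
K_0=16\Gamma^3\Delta^4/\beta.
\]
In particular, $\Phi\not\equiv0$.

\emph{Step 2: the set $X$.} Let $\Phi_0$ be the product of the distinct irreducible factors of $r\Phi(t,r)$. Put into $X$ the point $0$ and the real zeros of the leading coefficient and of the discriminant of $\Phi_0$, viewed as a polynomial in $r$. For each irreducible factor $\phi$ with $\partial_t\phi\not\equiv0$, add the $t$-coordinates of the common real zeros of $\phi$ and $\partial_t\phi$. By B\'ezout's theorem, $|X|=O(\Delta^2)$.

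Over a component of $\R\setminus X$, the real zeros of $r\Phi$ form disjoint graphs of analytic functions of $t$, including the zero function. Each of them is constant or has a nowhere vanishing derivative. The sign of $\Phi$ is constant on each band that they bound. So on this component $\rho$ is either infinite or one of these functions, and hence monotone. Lemma~\ref{mono} gives $\dist(t,X)\le K_0\rho(t)$.

\emph{Step 3: the empty box.} Put $K=K_0+4\kappa$, so that $1/K\le\sigma$. Suppose that $\dist(t,X)\ge Kr$. Every $t'$ with $|t'-t|\le3\kappa r$ then has $\rho(t')>r$, so
\[
\|\dot Q^{t'}\|_r<(\beta/r)\|Q^{t'}\|_r.
\]
Thus $Q^t\not\equiv0$, and Gr\"onwall's inequality yields
\[
|Q^{t'}-Q^t|_r\le\Gamma(e^{3\kappa\beta}-1)\|Q^t\|_r\le\tfrac14|Q^t|_r.
\]
On the ball given by \eqref{fat} for $f=Q^t$, we get $|Q^{t'}|\ge|Q^t|_r/4>0$ for all these $t'$. This proves \eqref{box}.
\end{proof}

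\begin{theorem}\label{family}
For every family of type $(p,D)$ in $\mathcal R(n,\kappa)$, there is a scheme that settles within
\[
O\big(np^3\log D\,(\log D+n\log(n\kappa))\big)
\]
evaluations.
\end{theorem}

\begin{proof}
Let $R=R_{\theta^*}$. At stage $k$ the scheme holds a finite collection $\mathcal Z_k$ of irreducible varieties in $\mathbb C^p$. They have dimension $p-k$, their degrees sum to at most $D^k$, and their union contains $\theta^*$. Start with $\mathcal Z_0=\{\mathbb C^p\}$.

Call $(Z,P)\in\mathcal Z_k\times\mathcal P$ \emph{active} if $P(\theta,\cdot,\cdot)\not\equiv0$ for some real $\theta\in Z$. Fix such a point $\theta_{Z,P}$ for each active pair, and form
\[
Q(t,u)=\prod_{(Z,P)\text{ active}}P(\theta_{Z,P},t,u).
\]
This polynomial is nonzero and has degree at most $D^{k+1}$. Apply Proposition~\ref{escape} to $\{Q=0\}$. Unless it finds $z^*$, it returns a pair $(t,u)=(z_i,R(z))$ with $Q(t,u)\ne0$.

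In that case, for each active pair, the polynomial $P(\cdot,t,u)$ does not vanish at $\theta_{Z,P}\in Z$. Let $\mathcal Z_{k+1}$ consist of the irreducible components of the sets $Z\cap\{P(\cdot,t,u)=0\}$, over all active pairs. By (G3), their dimensions and degrees are as required. Moreover, $\theta^*$ lies in some $Z\in\mathcal Z_k$. Lemma~\ref{type}(2) gives $P$ with $P(\theta^*,\cdot,\cdot)\not\equiv0$ and $P(\theta^*,t,u)=0$. The pair $(Z,P)$ is active, so $\theta^*$ lies in a member of $\mathcal Z_{k+1}$.

By (G3), the collection $\mathcal Z_{p+1}$ would be empty. Therefore one of the stages $k=0,\dots,p$ finds $z^*$.

It remains to count the evaluations. By Lemma~\ref{poly}, each stage has $\log N=O(p\log D)$ and $\log K=O(\log\kappa+np\log D)$. Put $\Lambda=\log D+n\log(n\kappa)$. Proposition~\ref{refine}(3) gives $\mathcal M(\eta_0)=O(p\Lambda)$ and $\mathcal M(\eta_1)=O(p\Lambda+n^2p^2\log D)$. Each of the $p+1$ stages thus costs $O(np^2\Lambda\log D)$ evaluations.
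\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
For each $n\ge1$ and $\kappa\ge2$ there is a scheme, depending on nothing else, with the following property. Suppose that {\bf(W)} holds, that $R\in\mathcal R(n,\kappa)$, and that the graphs of $A$ and $B$ have size at most $\ell$. Then the scheme finds the exact solution of \eqref{inc} after
\[
O(\ell^{18}\log\kappa)
\]
evaluations of $J_{\lambda A}$ and of $B$.
\end{theorem}

\begin{proof}
We have $u=R(z)$ if and only if there are $x,a,b$ with
\[
a\in A(x),\qquad b=B(x),\qquad z=x+\lambda a,\qquad u=\lambda(a+b).
\]
Since $2n\le\ell$, the graph of $R$ has size at most $3\ell$. For each $\ell'\ge2n$, Lemma~\ref{type}(1) and Theorem~\ref{family} give a scheme that settles within $O(\ell'^{\,18}\log\kappa)$ evaluations on the maps in $\mathcal R(n,\kappa)$ whose graphs have size at most $\ell'$.

Run these schemes for $\ell'=2n,4n,8n,\dots$. Abandon a run when it exceeds its bound or reaches an instruction that cannot be carried out. The first run with $\ell'\ge3\ell$ succeeds, if no earlier one does. The bounds form a geometric series.
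\end{proof}

\begin{remark}
In the setting of Remark~\ref{contr}, one may use Proposition~\ref{refine}(1) for all refinements. The scheme of Theorem~\ref{family} is then the ordinary forward-backward iteration, restarted $O(np^2\log D)$ times and sometimes run with a constant right-hand side. With $\kappa=2/(1-\delta)$, it uses $O(np^2\kappa\log D\log(n\kappa))$ evaluations.
\end{remark}

\subsection{Fixed-time analysis for definable problems}\label{sectame}

Algebraic structure is needed only for the polynomial bound. We now show that tameness alone gives a finite one.

\begin{lemma}\label{defavoid}
Let $(S_\omega)$ be a definable family of subsets of $\R\times H$ with empty interior. There are $N$ and $K$ such that every $S_\omega$ is $(N,K)$-avoidable.
\end{lemma}

\begin{proof}
We first note a porosity property. Let $(E_\tau)$ be a definable family of subsets of $H$ with empty interior. Then there is $\sigma>0$ such that, for all $\tau$ and $r>0$, some ball of radius $\sigma r$ in $\Ball(0,r)$ misses $E_\tau$. Otherwise, choose a counterexample $(\tau(\sigma),r(\sigma))$ definably for each $\sigma\in(0,1)$. The set $\{(\sigma,u):r(\sigma)u\in E_{\tau(\sigma)}\}$ has dimension at most $n$. Its frontier contains $\{0\}\times\Ball(0,1)$, which is impossible.

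By $C^1$ cell decomposition, there is a definable family of sets $E_\omega\subset H$ with empty interior such that, over $H\setminus E_\omega$, the set $S_\omega$ is a union of boundedly many graphs $t=f(u)$. Each $f$ is a $C^1$ function on an open cell. For given $t$ and $r$, put
\[
U_f=\{u\in\operatorname{dom}f:|f(u)-t|\le3\kappa r\}.
\]
Apply porosity to the union of $E_\omega$ and the boundaries of the sets $U_f$, with parameter $(\omega,t,r)$. We get a uniform $\sigma$ and a ball $\Ball(v,\sigma r)\subset\Ball(0,r)$ that misses $E_\omega$. For each $f$, this ball is disjoint from $U_f$ or contained in it.

If it is disjoint from every $U_f$, then \eqref{box} holds for $K\ge1/\sigma$. Suppose that it is contained in some $U_f$. The function $f(u)+7\kappa r\|u-v\|^2/(\sigma r)^2$ attains its minimum over the ball at an interior point $u$. At that point,
\begin{equation}\label{flat}
\|u\|\le r,\qquad|f(u)-t|\le3\kappa r,\qquad\|\nabla f(u)\|\le L_0:=14\kappa/\sigma.
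\end{equation}
We show that \eqref{flat} forces $t$ to lie near a fixed finite set.

Let $\rho_f(s)=\inf\{\|u\|:f(u)=s,\ \|\nabla f(u)\|\le L_0\}$. For $r'>0$ and $s\in\{\rho_f<r'\}$, choose definably a point $u(s)$ in this set with $\|u(s)\|<r'$. Up to finitely many points, $\{\rho_f<r'\}$ splits into a bounded number of intervals on which $u$ is $C^1$ and has monotone coordinates. On each of them,
\[
1=\langle\nabla f(u(s)),u'(s)\rangle\le L_0\|u'(s)\|,
\]
so the interval has length at most $2nL_0r'$. Thus $\{\rho_f<r'\}$ has measure at most $K_0r'$, with $K_0$ independent of $\omega$, $f$ and $r'$.

Choose a nonempty set $X_\omega$ of bounded cardinality such that all $\rho_f$ are monotone on the components of its complement. By Lemma~\ref{mono}, \eqref{flat} implies $\dist(t,X_\omega)\le(K_0+3\kappa)r$. So $K=K_0+4\kappa+1/\sigma$ has the required property.
\end{proof}

\begin{theorem}\label{tame}
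For every definable family $(R_\theta)_{\theta\in\Theta}$ in $\mathcal R(n,\kappa)$, there are an integer $N_*$ and a scheme that settles on the family within $N_*$ evaluations. In particular, this holds for every definable family of inclusions satisfying {\bf(W)} with common constants $\mu_A,L,\lambda,\nu$.
\end{theorem}

\begin{proof}
Let $\Theta\subset\R^p$ and $R=R_{\theta^*}$. Start with $V_0=\Theta$. Given a definable set $V_k$ containing $\theta^*$, put
\[
S_k=\bigcup_{i=1}^n\big\{(t,u):\dim\{\theta\in V_k:\psi_{\theta,i}(u)=t\}=\dim V_k\big\}.
\]
By the fiber dimension formula, only finitely many $t$ occur for each $u$. So $S_k$ has empty interior. Apply Proposition~\ref{escape} to $S_k$, refining as in Proposition~\ref{refine}(2). If $z^*$ is not found, we obtain $(z_i,R(z))\notin S_k$. The set
\[
V_{k+1}=\{\theta\in V_k:\psi_{\theta,i}(R(z))=z_i\}
\]
contains $\theta^*$ and has smaller dimension than $V_k$. Hence there are at most $p+1$ stages.

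All sets $V_k$ with $k\le p$ belong to one definable family, indexed by the observed data. The same is then true of the sets $S_k$. By Lemma~\ref{defavoid}, the cost of a stage is uniformly bounded. The last assertion follows from Lemma~\ref{residual}.
\end{proof}

\section{Limits of consistent discretization}\label{limits}

In this section $A=0$ and $\lambda=1$, so that $R=B$. Any other value of $\lambda$ gives the same information.

\begin{theorem}\label{lower}
Let $n=1$, $k\ge1$, $\kappa\ge4$ and $\eps>0$. For every scheme, there is a continuous piecewise affine $B$ with at most $4k+3$ pieces and with slopes in $[1/\kappa,\kappa]$, such that the first
\[
k(\lfloor\log_2\kappa\rfloor-1)
\]
evaluation points are all at distance at least $\eps$ from the solution.
\end{theorem}

\begin{proof}
Put $q=\lfloor\log_2\kappa\rfloor-1$. We define $B$ while the scheme runs, in $k$ phases of $q$ evaluations. At the start of a phase there is an interval $I=(c-\alpha,c+\alpha)$ that contains no evaluated point. The map $B$ is defined outside $I$, and $B(c\pm\alpha)=\pm\alpha$. Initially $c=0$, $\alpha=\eps(3\cdot2^q)^k$, and $B(z)=z$ outside $I$.

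Let $l_\pm$ be the affine functions of slope $1/\kappa$ with $l_\pm(c\pm\alpha)=\pm\alpha$. On $I$ we have $\alpha/2\le\pm l_\pm\le\alpha$. We keep an open interval $I'\subset I$, initially $I$. Within $I$, we set $B=l_-$ to the left of $I'$ and $B=l_+$ to its right. When the scheme chooses a point of $I'$, we replace $I'$ by the longer of its two open parts and then answer. After $q$ evaluations, we shrink $I'$ to length exactly $w=2^{1-q}\alpha\le\alpha$.

The next interval $I$ is the middle third of $I'$, with endpoint values $\pm w/6$. On the two outer thirds we interpolate affinely. Each has length $w/3$ and a rise between $\alpha/3$ and $\alpha$, so its slope lies in $[1,3\cdot2^{q-1}]\subset[1/\kappa,\kappa]$.

Each phase adds at most four pieces and divides $\alpha$ by $3\cdot2^q$. After $k$ phases $\alpha=\eps$, and we complete $B$ with slope one. Its zero is the center of the last interval.
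\end{proof}

This map is an affine combination of $z$ and $O(k)$ functions $\max\{z-c,0\}$. The relation $y=\max\{x,0\}$ is expressed by
\begin{equation}\label{relu}
y=a^2,\qquad y-x=b^2,\qquad ab=0.
\end{equation}
So the graph has size $O(k)$. For $\kappa\ge4$ and $\ell$ above an absolute constant, $\Omega(\ell\log\kappa)$ evaluations are therefore necessary in Theorem~\ref{main}.

\begin{remark}
Fix $\kappa=4$ and let $k\to\infty$. All the resulting problems satisfy the assumptions of \cite{THAV} with the same moduli and the same small $\lambda$, so the flows constructed there share one settling time. Yet no scheme reaches an $\eps$-neighborhood of the solution within a common number of evaluations. Thus no explicit discretization has a step count that depends only on the moduli and on $\eps$.
\end{remark}

The inequality in {\bf(W)} is also needed for all pairs of points, and not only at the solution.

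\begin{proposition}
For every scheme on $\R^n$, there is a $20$-Lipschitz map $B$ with a graph of size $O(n)$ and a zero $z^*$, such that $\|B(z)\|\ge\frac23\|z-z^*\|$ for all $z$ and the scheme needs at least $10^n$ evaluations.
\end{proposition}

\begin{proof}
Let $e$ be a unit vector. For $\|z^*\|\le1$, put
\[
B(z)=\min\big\{\max\{\|z\|,2\},\,20\|z-z^*\|\big\}\,e.
\]
The Lipschitz and size bounds are clear. The error bound follows from $\max\{\|z\|,2\}\ge\frac23(\|z\|+1)$. If $\|z-z^*\|\ge1/10$, then $B(z)=\max\{\|z\|,2\}e$, which does not depend on $z^*$. Answer the first $10^n-1$ evaluations by this formula. By comparison of volumes, some $z^*\in\Ball(0,1)$ is at distance more than $1/10$ from all these points.
\end{proof}

\section{Applications}\label{apps}

\subsection{Application to COP}

Consider the minimization of $f+g$, where $\nabla f$ is $L$-Lipschitz, $g$ is proper and lower semicontinuous, and $g-\frac{\mu_A}2\|\cdot\|^2$ is convex. Let $\lambda>0$ satisfy $1+\lambda\mu_A>0$. If $f+g$ is $\nu$-strongly convex, then {\bf(W)} holds for $A=\partial g$ and $B=\nabla f$. If $f$ and $g$ are also semialgebraic, Theorem~\ref{main} gives the exact minimizer after a fixed number of gradient and proximal evaluations.

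Transcendental losses fall under Theorem~\ref{tame}. An example is elastic-net logistic regression,
\[
f(x)=\sum_{j=1}^m\log\big(1+e^{-\langle q_j,x\rangle}\big)+\frac\nu2\|x\|^2,\qquad g(x)=\beta\|x\|_1.
\]
For fixed $n,m,\nu,L$, the problems with $\beta\ge0$ and $\nu+\frac14\sum_j\|q_j\|^2\le L$ form a family definable in the real exponential field, which is o-minimal \cite{Wilkie}.

\subsection{Application to VIP}

For a closed convex set $C$ and a map $F$, the VIP asks for $x^*\in C$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in C$. Here $A=N_C$, $B=F$, and the resolvent is the projection onto $C$.

\begin{corollary}
Let $C\subset\R^n$ be an unknown nonempty polyhedron defined by $m$ inequalities. Let $F$ be affine, $\nu$-strongly monotone and $L$-Lipschitz, with $\nu$ and $L$ known. The VIP can be solved exactly with
$O\big((n+m)^{18}\log(1+2L/\nu)\big)$
projections onto $C$ and evaluations of $F$.
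\end{corollary}

\begin{proof}
With $\lambda=1/L$, Lemma~\ref{residual} allows $\kappa=1+2L/\nu$. Let $C=\{x:\langle g_j,x\rangle\le b_j,\ 1\le j\le m\}$. Then $a\in N_C(x)$ if and only if there are $s,y\in\R^m$ with
\[
\langle g_j,x\rangle+s_j^2=b_j,\qquad s_jy_j=0\quad(1\le j\le m),\qquad a=\textstyle\sum_jy_j^2g_j.
\]
Both graphs have size $O(n+m)$, and Theorem~\ref{main} applies.
\end{proof}

The bound does not depend on the angles between the constraints or on strict complementarity. Nor is polyhedrality needed for a polynomial bound. For the cone of positive semidefinite $k\times k$ matrices, $Y\in N_C(X)$ means that $X=UU^T$, $Y=-VV^T$ and $\langle X,Y\rangle=0$ for some $k\times k$ matrices $U,V$. This description has size $O(k^2)$. By \eqref{relu}, $F$ may also be a ReLU network of any depth, with size linear in the number of its inputs, outputs and neurons. In all these cases, strong monotonicity may be weakened to {\bf(W)}.

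\subsection{Application to piecewise affine MVIP}

Suppose that $A=\partial g$, where $g$ is separable and piecewise linear-quadratic, and that $B$ is affine. Then $R$ is affine on each cell of an arrangement of hyperplanes. For box constraints and for the $\ell_1$ norm, $2n$ hyperplanes suffice. For such problems the computation between evaluations can be made efficient.

\begin{theorem}\label{pwa}
Let $Id-R$ be a $\delta$-contraction, and put $\kappa=2/(1-\delta)$. Suppose that $R$ is affine on each cell of an unknown arrangement of at most $m$ hyperplanes, where $m\ge1$ and $\delta$ are known. From any initial point, $z^*$ can be found with
\[
O\big(m^2n^2+m\kappa\log(m\kappa)\big)
\]
evaluations and a number of arithmetic operations, comparisons and square roots that is polynomial in $n,m,\kappa$.
\end{theorem}

\begin{proof}
Put $M=(mn+1)(n+1)$ and $\gamma(s)=(s,s^2,\dots,s^n)/n$. A round starts from a point $z$ with $r=\|R(z)\|>0$ and has three steps.
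\begin{enumerate}
\item Evaluate $R$ at the points $z+r\gamma(j/M)$, $1\le j\le M$.
\item For every $n+1$ consecutive points, which are affinely independent, form the affine interpolant of $R$. If it is invertible, evaluate $R$ at its zero.
\item Among these zeros, take one with the smallest residual. Refine it toward $0$ by the factor $1/(4\kappa^3m(\kappa+2))$, using Proposition~\ref{refine}(1). The result starts the next round.
\end{enumerate}
Each hyperplane meets the curve $z+r\gamma$ at most $n$ times. So some $n+1$ consecutive points lie in the closure of one open cell $\mathcal C$. Their interpolant is the affine map $a$ that equals $R$ on $\mathcal C$, and $a\in\mathcal R(n,\kappa)$.

Among the hyperplanes that meet $\Ball(z^*,(\kappa+2)r)$, let $d$ be the largest distance to $z^*$, with $d=0$ if there are none. The interior of this ball meets $\mathcal C$. Within the ball, join $\mathcal C$ to an open cell whose closure contains $z^*$ by a segment that crosses the hyperplanes one at a time. At each crossing, the affine piece changes by a $2\kappa$-Lipschitz affine map that vanishes on the hyperplane crossed. The last piece vanishes at $z^*$. Therefore $\|a(z^*)\|\le2\kappa md$, and the zero of $a$ has residual at most $2\kappa^3md$.

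If $d=0$, the round finds $z^*$. Otherwise the new residual $r'$ satisfies $(\kappa+2)r'\le d/2$, so $d$ is strictly smaller in the next round. Since $d$ takes at most $m$ positive values, there are at most $m+1$ rounds. Each uses $2M+O(\kappa\log(m\kappa))$ evaluations and solves $O(M)$ interpolation problems and linear systems.
\end{proof}

\section{Conclusion}\label{concl}

Fixed-time convergence has an exact discrete counterpart for uniformly well-posed inclusions in $\R^n$ that belong to a tame family. For semialgebraic problems, one scheme needs a number of evaluations that is polynomial in the size of the description and logarithmic in the condition number, whether or not $A+B$ is monotone. If either quantity is unbounded, no fixed number of evaluations suffices. Two questions remain open: the true power of $\ell$, which lies between $1$ and $18$, and whether the work between evaluations can be made polynomial for general polyhedra.

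\end{document}
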